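# A Conservation Law for Watermark Localization in Edited Large Language Model Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watermark localization asks which tokens of an edited text were written by a large language model (LLM). Blanchet et al. showed that coordinatewise rules for the Gumbel-max watermark cannot classify the tokens consistently. We study the problem over all unbiased watermarks and all verifiers that do not know the model. We prove a conservation law: under random substitutions, a measure of localization accuracy, integrated over the edit rate $r$, is at most the entropy per token $h$. For a growing vocabulary and a vanishing missed discovery rate, the law reads $\int(1-\mathrm{FPR})\log(1/\mathrm{mFDR})\,dr\le h$. For models with an entropy rate and polynomially bounded next-token tails, we construct an unbiased watermark that attains this bound up to a term that vanishes with the largest false positive rate. In this setting the smallest limiting false discovery rate is $(1+o(1))e^{1-h/r}$ as $r\to0$, whereas coordinatewise pivot rules cannot go below order $re^{-h}$. For a fixed vocabulary, we find the exact entropy threshold for consistent classification. The construction withstands substitutions by any editor who lacks the key. It extends to insertions and deletions with half the error exponent.

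## 1 Introduction

A watermark ties the output of an LLM to a secret key, so that a verifier who holds the key can recognize the output later [1, 9]. An unbiased watermark does this without changing the distribution of the text. The verifier usually knows neither the prompt nor the model, and the statistical theory of watermarks is built around that restriction [10].

Generated text is often revised before anyone checks it, and the verifier may then want to know which tokens are original. Blanchet, Cai, Li, Liu, Long and Su [4] posed this as a multiple testing problem. Following Cai and Sun [6], they distinguished detecting the watermark, discovering some surviving tokens, and classifying nearly all tokens. They found boundaries for the first two goals and proved that the third is unattainable.

Their impossibility theorem concerns one watermark, Gumbel-max, and rules that judge each token by its own pivotal statistic. A predictable token carries little evidence about itself, so such a rule must either miss it or accept many edited tokens. A provider, however, is free to choose the watermark, and the randomness in one part of a text could vouch for another part. This leads to our question: *how accurately can any unbiased watermark localize the surviving tokens, and what does that accuracy cost in robustness?*

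### 1.1 Our Contributions

**A conservation law.** Suppose that tokens are substituted at random at rate $r$. For every model, every unbiased watermark and every text length, we bound an integral over $r$ of the accuracy of any model-agnostic verifier (Theorem 4.1). When the vocabulary grows and the missed discovery rate vanishes on a range of edit rates, the integral over that range satisfies

$$\int \bigl(1-\mathrm{FPR}(r)\bigr)\,\log\frac1{\mathrm{mFDR}(r)}\,dr\;\le\;h. \tag{1}$$

Here FPR is the false positive rate, mFDR is the marginal false discovery rate, and $h$ is the entropy per token. Entropy is thus a budget shared among edit rates. A watermark that marks tokens separately spends it on all rates, including very high ones.

**A watermark that attains the law.** Our watermark, NEST, lets the provider decide how to spend the budget. It is exactly unbiased and has a finite-sample guarantee for every model, against any substitutions made without the key (Theorem 4.2). Under Assumption 4.1 (an entropy rate and a tail bound) and a growing vocabulary, it achieves every nondecreasing step profile of false positive rates that satisfies (1) with a margin. The margin vanishes with the largest of these rates (Theorem 4.3). NEST takes exponential time in general. For random substitutions and evenly spread entropy, a blockwise version uses $n^{1+o(1)}$ samples and key queries on a text of length $n$.

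**Sharp limits.** Under Assumption 4.1 and random substitutions, the two bounds give the following results.

- **Optimal error.** For a growing vocabulary, the smallest limiting mFDR compatible with a vanishing missed discovery rate is $(1+o(1))e^{1-h/r}$ as $r\to0$. The exponent is the entropy per *edit*. Coordinatewise pivot rules cannot go below order $re^{-h}$.
- **Price of adaptation.** In the same limit, a watermark that serves all edit rates between $r/K$ and $r$ can keep a fraction $1/(1+\log K)$ of this exponent, and no more.
- **Classification boundary.** For a fixed vocabulary of size $V$, classification is possible if $h>H_2(r)+r\log(V-1)$ and impossible under the reverse inequality. Here $H_2$ is the binary entropy. For $V=50{,}000$ and $h=2$ nats, the boundary lies above $r=0.14$.

### 1.2 Related Work

**Watermark localization.** Methods for existing watermarks locate segments [5, 20], test passages [16] or test single tokens [4]. Xie et al. [18] design a combinatorial watermark that reveals local edits. Lin, Shahabi and Song [12] give cryptographic watermarks from which the source text can be recovered after substitutions, so the possibility of recovery is due to them. Li et al. [11] use entropy to bound attribution and payload extraction, and they study cropping. To our knowledge, no earlier work determines the best token-level error over all watermarks, or its trade-off across edit rates.

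**Information theory.** Our tools are classical. The converse adapts the area theorems of coding theory [2, 14]. The nested lists in NEST form a layered Wyner–Ziv code [8, 17], and the analysis of its tags is a random binning argument [19]. Choosing among sampled candidates follows black-box watermarking [3]. For images, self-embedding [7] and distributed source coding [13] have been used to locate tampering. Sumszyk and Steinberg [15] found the embedding capacity when the decoder must reproduce the marked signal and the host is memoryless with a known law. Our fixed-vocabulary threshold is an analogue of their result. In our setting the source is arbitrary and unknown to the decoder, its law must be preserved exactly, and no separate digest is sent.

### 1.3 Organization of the Paper

Section 2 defines general watermarks, and Section 3 presents the problem and NEST. Section 4 states the results, and Section 5 discusses their limitations. All proofs are in the Supplementary Material.

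## 2 Preliminaries

**Language models.** The vocabulary $\mathcal W$ has size $V\ge2$, and $r_*=1-1/V$. A model, together with its prompt, is a law $\mu$ on $\mathcal W^n$. Its next-token prediction (NTP) distributions are $P_t=\mu(\cdot\mid X_1,\dots,X_{t-1})$. Logarithms are natural, and $d(\cdot\|\cdot)$ is the Kullback–Leibler divergence between Bernoulli laws.

**Watermarking protocol.** A watermark consists of a random key $\xi$, a generator and a verifier. The generator uses $\mu$ and $\xi$ to produce a text $X$. The verifier maps $\xi$ and a submitted text to a set $S\subseteq[n]$. Both may be randomized. Neither the law of the key nor the verifier may depend on $\mu$. The watermark is *unbiased* if $X\sim\mu$ for every $\mu$. As in [4], the key is idealized as fresh randomness.

**Relabelings.** Given permutations $\sigma=(\sigma_1,\dots,\sigma_n)$ of $\mathcal W$, let $\mu^\sigma$ be the law of $(\sigma_t(X_t))_{t\le n}$ for $X\sim\mu$. Relabeling changes which tokens are likely but preserves their probabilities. A guarantee that depends only on those probabilities holds for all $\mu^\sigma$, and hence on average over a uniformly random $\sigma$. Our lower bounds concern this average. Our upper bounds hold for every $\sigma$.

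## 3 Method

### 3.1 Problem Formulation

An editor turns $X$ into a text $Z$. Until Section 4.5 all edits are substitutions, so $Z\in\mathcal W^n$. The verifier aims to recover the set of surviving positions,

$$I=\{t:Z_t=X_t\}.$$

In [4], survival refers to the dependence between a token and its pseudorandom variable. We use equality of tokens, which makes sense for every watermark.

An editor is *key-blind* if $Z$ is a function of $X$ and independent randomness. Such an editor may know the model and choose positions and replacements adversarially. *Random substitution at rate $r$* replaces each token independently, with probability $r$, by a uniformly chosen different token.

### 3.2 Our Method: NEST

Suppose that the verifier had, for each position, a short random list containing the original token. It could select the positions whose observed token is listed. No survivor would be missed, and an edited token would rarely be selected. NEST lets the verifier recover such lists from the edited text. The lists are nested, and lighter editing reveals shorter ones.

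Fix edit rates $r_*>r_1>\dots>r_J>r_{J+1}=0$, list sizes $V=L_0>L_1>\dots>L_J\ge1$ and a slack $\gamma>0$. Define

$$\ell_j=\frac{L_j}V,\qquad a_j=\frac{L_j-1}{V-1},\qquad D_j(r)=d(1-r+ra_j\,\|\,\ell_j),$$

$$\tau_j=D_j(r_j)-D_{j-1}(r_j),\qquad \rho_j=\log\frac{L_{j-1}}{L_j}-\tau_j,\qquad \mathcal A_j=\rho_1+\dots+\rho_j .$$

The edited text supplies $\tau_j$ nats per token about the lists at level $j$. The watermark must supply the remaining $\rho_j$, which is nonnegative by Lemma A.1. Set

$$M_j=\lceil e^{n(\rho_j+3\gamma)}\rceil,\quad M=\prod_jM_j,\quad N_j=\lfloor e^{n\gamma}(L_{j-1}/L_j)^n\rfloor,\quad N=\lceil Me^{2n\gamma}\rceil .$$

**Algorithm 1. NEST: Nested lists Embedded by Selecting Tags**

*Key.*

1. Build a tree of depth $J$ in which every internal node has an infinite sequence of children. A node $v$ of depth $j$ holds lists $A_1^v,\dots,A_n^v$ of size $L_j$. Each list of a child is an independent uniform subset of the corresponding list of its parent.
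2. Give each node of depth $j\ge1$ an independent uniform tag in $[M_j]$.
3. Draw an independent uniform target $T\in\prod_j[M_j]$.

Write $A^v=\prod_tA^v_t$. The *path* of a text $x$ starts at the root $v_0(x)$, and $v_j(x)$ is the first child $v$ of $v_{j-1}(x)$ with $x\in A^v$. Let $\mathrm{tag}(x)$ be the vector of tags along this path.

*Generator.*

1. Sample $N$ independent candidates from $\mu$. Let $\hat p$ be the empirical law of their tag vectors.
2. Given $T$, draw $T'$ from a maximal coupling of the uniform law and $\hat p$.
3. Output a uniformly chosen candidate with tag vector $T'$.

*Verifier.* Let $u_j=r_j/r_*$ and $\lambda_j(z,A)=u_j+(1-u_j)V\mathbf 1\{z\in A\}/|A|$. A node $v'$ of depth $j$ with parent $v$ has score

$$\Lambda(v')=\sum_{t=1}^n\log\frac{\lambda_j(Z_t,A_t^{v'})}{\lambda_j(Z_t,A_t^{v})}.$$

1. Start at the root. For $j=1,\dots,J$, examine the first $N_j$ children of the current node. Move to the first one with tag $T_j$ and score at least $n(\tau_j-\gamma)$. Stop if there is none.
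2. If the final node $v$ is the root, output $S=\emptyset$. Otherwise output $S=\{t:Z_t\in A^v_t\}$.

The verifier does not need to know the edit rate.

## 4 Theoretical Guarantees

### 4.1 General Assumptions

Theorems 4.1 and 4.2 hold for every model. Most of the asymptotic results use the following condition on a sequence $\mu=\mu_n$, with $V=V_n$.

**Assumption 4.1 (Entropy rate and tail).** There are constants $h>0$, $C\ge1$ and $\kappa\in(0,1]$ such that

(a) $-n^{-1}\log\mu(X)\to h$ in probability for $X\sim\mu$;

(b) $\sum_{w:P_t(w)>0}P_t(w)^{1-\kappa}\le C$ for every $t$ and every history.

Condition (b) holds for a fixed vocabulary, for top-$C$ sampling, and under a uniform Zipf bound with exponent greater than one. No independence or mixing is assumed. By (b), $\mathbb E\,\mu(X)^{-\kappa}\le C^n$, so Jensen's inequality gives $\mathbb E\,\mu(X)^{-\kappa/n}\le C$. The variables in (a) are therefore uniformly integrable, and $H(\mu)/n\to h$.

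### 4.2 Performance Measures

**Definition 4.1 (Error rates).** Under random substitution at rate $r$, the true and false positive rates are

$$b=\frac{\mathbb E|S\cap I|}{\mathbb E|I|},\qquad a=\frac{\mathbb E|S\setminus I|}{\mathbb E|I^c|}.$$

The expectations include a uniformly random relabeling. As in [4], the marginal false discovery rate and the missed discovery rate are

$$\mathrm{mFDR}=\frac{ra}{ra+(1-r)b},\qquad \mathrm{MDR}=1-b .$$

*Classification* means that both tend to zero.

**Definition 4.2 (Profiles).** Let $1>r_1>\dots>r_{J+1}=0$ and $1>f_1>\dots>f_J>0$. The function $f$ equal to $f_j$ on $[r_{j+1},r_j)$ is a *profile*. It is *achievable* if one sequence of unbiased watermarks has $b\to1$ and $\limsup a\le f(r)$ at every $r\in(0,r_1)$. Its *area* is

$$\mathcal A(f)=\int_0^{r_1}G_\infty(r,f(r))\,dr,\qquad G_\infty(r,a)=(1-a)\log\frac{1-r+ra}{ra}.$$

The function $G_\infty$ is the integrand in (1). It decreases in both arguments.

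### 4.3 Statistical Limits

For $0<r<r_*$, put $m=(1-r)b+ra$ and $\bar a=a+(b-a)/V$. Define

$$G_V(r,a,b)=(b-a)\log\frac{m(1-\bar a)}{\bar a(1-m)},$$

with $G_V=0$ if $a=b$. This quantity is nonnegative.

**Theorem 4.1 (Conservation law).** *Fix $n$, a model $\mu$, and the key and generator of an unbiased watermark. There is a continuous function $g\ge0$ on $(0,r_*)$ with*

$$\int_0^{r_*}g(r)\,dr\le \frac{H(\mu)}n$$

*such that, at every edit rate $r$, the rates of every verifier satisfy $G_V(r,a,b)\le g(r)$. The same rates also satisfy $G_V(s,a,b)\le g(s)$ for all $s<r$. Consequently,*

$$d(b\,\|\,\bar a)-d(m\,\|\,\bar a)\le H(\mu)/n. \tag{2}$$

The generator may plan the whole text at once. The verifier may use all tokens, know $r$ and have unlimited computing power.

*Remark 4.1 (Coordinatewise rules).* In the model of [4], a coordinatewise pivot rule accepts every fixed token at position $t$ with the same probability $\bar a_t$, independently of $P_t$. It therefore misses a survivor with probability at least $\mathbb E\max_wP_t(w)-\bar a_t$. Since $\max_wP_t(w)\ge e^{-H(P_t)}$, Jensen's inequality gives $\mathrm{MDR}+\bar a\ge e^{-H(\mu)/n}$. If $\mathrm{MDR}\to0$, $V\to\infty$ and $H(\mu)/n\to h$, then $\liminf\mathrm{mFDR}\ge re^{-h}$.

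### 4.4 Optimality and Phase Transitions

The entropy that lists can use is measured by the *truncated surprisal*

$$h_X(a)=-\frac1n\sum_{t=1}^n\log\bigl(a+(1-a)P_t(X_t)\bigr).$$

It is nonincreasing in $a$, and $h_X(0)=-n^{-1}\log\mu(X)$.

**Theorem 4.2 (Finite-sample guarantee).** *NEST is unbiased. On a text independent of the key, it outputs $\emptyset$ with probability at least $1-e^{-n\gamma}$. For any model $\mu$, let $B=\log(1/(r_J\ell_J))$ and*

$$\beta=\mathbb P\bigl(h_X(a_j)<\mathcal A_j+8J\gamma\text{ for some }j\in[J]\bigr)+5Je^{-n\gamma}+Je^{-2n\gamma^2/B^2}.$$

*For every key-blind editor there is an event $\mathcal E$ of probability at least $1-\beta$ with the following property. For each $j\in[J]$, with $\mathcal E_j=\mathcal E\cap\{|I^c|\le r_jn\}$,*

$$I\subseteq S\ \text{ on }\mathcal E_j,\qquad \mathbb E\bigl[|S\setminus I|\,\mathbf 1_{\mathcal E_j}\bigr]\le a_j\,\mathbb E|I^c| .$$

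*If $L_j=1$, then on $\mathcal E_j$ the verifier recovers $X$ and $S=I$.*

The total cost $\mathcal A_J$ equals the area that Theorem 4.1 charges for these rates. This gives our main result.

**Theorem 4.3 (Achievable profiles).** *Suppose that Assumption 4.1 holds and $V\to\infty$. Let $f$ be a profile.*

- *If $\mathcal A(f)>h$, then $f$ is not achievable.*
- *If $\mathcal A(f)<h-Cf_1^\kappa/\kappa$, then NEST achieves $f$.*

For light editing, the optimal false positive rates are exponentially small in $1/r$, and so is the gap between the two conditions. Let $F^\star(r)$ be the infimum of $\limsup_n\mathrm{mFDR}$ over all sequences of unbiased watermarks with $\mathrm{MDR}\to0$ at rate $r$.

**Theorem 4.4 (Optimal error and price of adaptation).** *Suppose that Assumption 4.1 holds and $V\to\infty$.*

*(a) As $r\to0$, we have $F^\star(r)=(1+o(1))\,e^{1-h/r}$.*

*(b) Fix $K>1$ and $c>0$. Consider sequences of unbiased watermarks with $\mathrm{MDR}\to0$ and $\limsup\mathrm{mFDR}\le e^{-ch/s}$ at every rate $s\in[r/K,r)$. For all sufficiently small $r$, such a sequence exists if $c<1/(1+\log K)$, and none exists if $c>1/(1+\log K)$.*

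**Theorem 4.5 (Classification boundary).** *Consider random substitution at a fixed rate $r\in(0,1)$.*

*(a) Let $V$ be fixed, let $r<r_*$, and suppose that Assumption 4.1 holds. If $h>H_2(r)+r\log(V-1)$, then NEST has $\mathbb P(S=I)\to1$. If $h<H_2(r)+r\log(V-1)$, no unbiased watermark achieves classification.*

*(b) If $V\to\infty$ and $H(\mu)/n$ is bounded, no unbiased watermark achieves classification.*

*(c) Let $V\to\infty$. Suppose that every NTP distribution gives mass at least $\Delta$ to tokens of probability at most $C'/V$, for constants $\Delta>r$ and $C'$. Then NEST has $\mathbb P(S=I)\to1$.*

Part (c) covers the models of [4] with exponents $p=q=0$ and $\alpha>0$, whenever the mass of the light tokens exceeds the edit rate.

**Proposition 4.6 (Near-linear cost).** *Split the text into blocks of length $k$, where $k\to\infty$ and $k=o(\log n)$. In addition to the assumptions of Theorem 4.3, suppose that the average of $-\log P_t(X_t)$ over a uniformly chosen block tends to $h$ in probability. Then the achievability statements in Theorems 4.3 and 4.4 hold for a blockwise NEST. Its generator and verifier use an expected $n^{1+o(1)}$ token samples and queries to the key.*

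### 4.5 Other Edit Mechanisms

An *alignment* is a sequence of pairs $(t,t')$, increasing in both coordinates, that matches positions of $X$ with positions of $Z$. The verifier can compute a nearly correct alignment without seeing $X$.

**Theorem 4.7 (Insertions and deletions).** *Suppose that Assumption 4.1 holds and $V\to\infty$. Let $r,a\in(0,1)$ satisfy*

$$r\log(1/a)+3r\log(e/r)<h-Ca^\kappa/\kappa .$$

*There is an unbiased watermark whose verifier outputs an alignment with the following guarantee. Let any key-blind editor make at most $rn$ insertions, deletions and substitutions in total. With probability tending to one, the alignment is at least as long as a longest common subsequence of $X$ and $Z$, and at most $4\sqrt a\,n$ of its pairs join unequal tokens.*

For small $r$ one may take $a=(e/r)^4e^{-h/r}$, so the error exponent is $(1-o(1))h/(2r)$.

The adversarial experiments in [4] give the editor the key. The next result shows why our guarantees must exclude such editors.

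**Proposition 4.8 (Key-aware editors).** *Fix an unbiased watermark, a uniformly relabeled model $\mu$ and a set $E\subseteq[n]$. An editor who knows the key can edit within $E$ so that $(\xi,Z)$ has the same law as $(\xi,X)$, while*

$$\mathbb E|I^c|\ge|E|-\frac{H(\mu)+|E|\log2}{\log V}.$$

For example, let $|E|=\lfloor rn\rfloor$, $V\to\infty$ and $H(\mu)=O(n)$. A verifier that selects nearly all tokens of an unedited text then also selects nearly all of this editor's tokens.

## 5 Discussion

The accuracy and robustness of localization draw on the same resource, the entropy of the text. Spending it on a limited range of edit rates raises the error exponent from entropy per token to entropy per edit. For a fixed vocabulary, enough entropy removes the error entirely.

Several questions remain open. The two conditions in Theorem 4.3 do not meet at moderate false positive rates, where the answer may depend on more than entropy. We do not know whether the factor two in the exponent of Theorem 4.7 is necessary. The key is used for one text, and we have not analyzed its reuse. Finally, we report no experiments. Blockwise NEST is exponential in the block length, so a practical version for short texts would need structured codes in place of random trees.

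# Supplementary Material

## A Proof for Theoretical Guarantees

The proofs follow the order of Section 4. Mutual information is written $\mathsf I$.

### A.1 Proof of Theorem 4.1: Conservation law

**The budget.** Let $\sigma$ be a uniform relabeling independent of $\xi$, and generate $X$ from $\mu^\sigma$. By unbiasedness, $X$ has law $\mu^\sigma$ given $\sigma$. Hence $X$ is unconditionally uniform on $\mathcal W^n$, and

$$\mathsf I(X;\xi)\le \mathsf I(X,\sigma;\xi)=\mathsf I(X;\xi\mid\sigma)\le H(X\mid\sigma)=H(\mu). \tag{3}$$

Let $F(r)=H(Z\mid\xi)$ under random substitution at rate $r$. Then $F(0)=n\log V-\mathsf I(X;\xi)$ and $F(r_*)=n\log V$. The conditional probabilities of $Z$ are polynomials in $r$. On compact subsets of $(0,r_*)$ they are bounded away from zero, uniformly in $\xi$. Thus $F$ is continuous on $[0,r_*]$ and continuously differentiable inside. Put $g=F'/n$. By (3), $\int g\le H(\mu)/n$.

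**The derivative.** Temporarily give each position its own edit rate, and write

$$H(Z\mid\xi)=H(Z_{-t}\mid\xi)+H(Z_t\mid Z_{-t},\xi).$$

Only the last term depends on the rate at position $t$. Let $\pi_t$ be the law of $X_t$ given $(Z_{-t},\xi)$, which does not depend on that rate either. If the rate is $r$, the conditional law $q_t$ of $Z_t$ is

$$q_t(w)=\frac1V+\Bigl(1-\frac r{r_*}\Bigr)\Bigl(\pi_t(w)-\frac1V\Bigr).$$

Its derivative in this rate is $-(q_t(w)-1/V)/(r_*-r)$. Differentiating the entropy and summing over $t$ gives

$$(r_*-r)\,g(r)=\frac1n\sum_{t=1}^n\mathbb E\sum_w\Bigl(q_t(w)-\frac1V\Bigr)\log\bigl(Vq_t(w)\bigr). \tag{4}$$

Let $\mathsf P$ be the law of $(t,\xi,Z)$ with $t$ uniform on $[n]$. Let $\mathsf Q$ be the law obtained by replacing $Z_t$ with an independent uniform token. The right side of (4) equals $\mathrm{KL}(\mathsf P\|\mathsf Q)+\mathrm{KL}(\mathsf Q\|\mathsf P)$. In particular $g\ge0$.

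**The verifier.** The event $\{t\in S\}$ has probability $m$ under $\mathsf P$. A uniform token equals $X_t$ with probability $1/V$ and is otherwise a uniform different token. The event therefore has probability $b/V+r_*a=\bar a$ under $\mathsf Q$. By data processing,

$$(r_*-r)\,g(r)\ge d(m\|\bar a)+d(\bar a\|m)=(m-\bar a)\log\frac{m(1-\bar a)}{\bar a(1-m)}.$$

Since $m-\bar a=(b-a)(r_*-r)$, this gives $g(r)\ge G_V(r,a,b)$.

**Smaller rates.** For $s<r$, define a new verifier. To decide position $t$, it applies further independent random substitutions to all other positions, raising their rate from $s$ to $r$. It then runs the original verifier and keeps the decision at $t$. Its rates at $s$ are exactly $(a,b)$, so $G_V(s,a,b)\le g(s)$. Finally,

$$\frac{\partial}{\partial s}\,d\bigl((1-s)b+sa\,\|\,\bar a\bigr)=-G_V(s,a,b),$$

and integration over $(0,r)$ gives (2). ∎

### A.2 Proof of Theorem 4.2: Finite-sample guarantee

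Given the candidates, the tree and the tags, $T'$ has law $\hat p$. Each candidate is therefore output with probability $1/N$. It follows that $X\sim\mu$ and that $X$ is independent of the tree and the tags. For a key-blind editor, the pair $(X,Z)$ is independent of them too.

Write $v_j=v_j(X)$. The first child whose lists contain $X$ is distributed as a child conditioned on containing $X$. Hence, given $(X,Z)$, the chains $A_t^{v_1}\supset\dots\supset A_t^{v_J}$ are independent over $t$ and uniform among chains containing $X_t$. In particular,

$$\mathbb P(w\in A^{v_j}_t\mid X,Z)=a_j\qquad\text{for }w\ne X_t. \tag{5}$$

We use three lemmas, proved after the main argument.

**Lemma A.1 (Scores).** *We have $\rho_j\ge0$. Given any $(X,Z)$ with $|I^c|\le r_jn$, the probability that $\Lambda(v_j)<n(\tau_j-\gamma)$ is at most $e^{-2n\gamma^2/B^2}$.*

**Lemma A.2 (Mass of the lists).** *For each $j$, we have $\mu(A^{v_j})\le e^{-n(h_X(a_j)-2\gamma)}$ with probability at least $1-2e^{-n\gamma}$.*

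**Lemma A.3 (Tags).** *Let $n\gamma\ge1$. For any nonnegative $\rho_1,\dots,\rho_J$ used to define $M_j$ and $\mathcal A_j$,*

$$\mathbb P(T'\ne T)\le\mathbb P\bigl(\mu(A^{v_j})>e^{-n(\mathcal A_j+6J\gamma)}\text{ for some }j\bigr)+Je^{-n\gamma}.$$

**Wrong nodes.** If $A'$ is a uniform $L_j$-subset of $A$, then $\mathbb E\lambda_j(z,A')=\lambda_j(z,A)$. Given the text and a parent, a child with a fixed index thus has $\mathbb Ee^{\Lambda}=1$. By Markov's inequality, its score reaches the threshold with probability at most $e^{-n(\tau_j-\gamma)}$.

The tags are independent of the lists. So the probability that one of the first $N_j$ children of $v_{j-1}$, other than $v_j$, reaches the threshold and has the tag of $v_j$ is at most

$$N_j\,e^{-n(\tau_j-\gamma)}/M_j\le e^{-n\gamma}. \tag{6}$$

For a text independent of the key, the same bound applies to the children of the root and the target $T_1$. This proves the claim about such texts.

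**The good event.** Assume $n\gamma\ge1$, since otherwise $\beta>1$. Let $\mathcal E$ be the event that $T'=T$ and that none of the following occurs for any $j$:

1. the index of $v_j$ among its siblings exceeds $N_j$;
2. $|I^c|\le r_jn$ and $\Lambda(v_j)<n(\tau_j-\gamma)$;
3. the event bounded in (6).

The index in item 1 is geometric with mean $(L_{j-1}/L_j)^n$, so item 1 has probability at most $e^{-n\gamma}$. Lemma A.1 bounds item 2. By Lemmas A.2 and A.3, $\mathbb P(T'\ne T)$ is at most the first term of $\beta$ plus $3Je^{-n\gamma}$. Therefore $\mathbb P(\mathcal E)\ge1-\beta$.

On $\mathcal E$ we have $T=\mathrm{tag}(X)$, and the verifier never leaves the path of $X$. On $\mathcal E_j$ it reaches depth at least $j$, because $r_i\ge r_j$ for $i\le j$. Hence

$$I\subseteq S\subseteq\{t:Z_t\in A^{v_j}_t\}.$$

The bound on false discoveries follows from (5). If $L_j=1$, then $A_t^{v_j}=\{X_t\}$ for all $t$, which gives the last claim. ∎

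**Auxiliary proofs for Theorem 4.2.**

*Proof of Lemma A.1.* For $i\in\{j-1,j\}$ put $m_i=1-r_j+r_ja_i$, so that $1-m_i=u_j(1-\ell_i)$. The value $\lambda_j(z,A_t^{v_i})$ is $m_i/\ell_i$ for a listed token and $u_j$ for an unlisted one.

Given $(X,Z)$, the summands of $\Lambda(v_j)$ are independent. At an unedited position the summand equals

$$c_+=\log\frac{m_j/\ell_j}{m_{j-1}/\ell_{j-1}}\ge0 .$$

At an edited position it equals $c_+$, zero, or $\log(u_j\ell_{j-1}/m_{j-1})\le0$. Its mean $c_-$ is thus at most $c_+$. All summands lie in an interval of length $\log(m_j/(u_j\ell_j))\le B$.

By (5), a position edited with probability $r_j$ shows a token of $A_t^{v_i}$ with probability $m_i$. The mean of $\log\lambda_j(Z_t,A_t^{v_i})$ at such a position is $D_i(r_j)$. Therefore

$$(1-r_j)c_++r_jc_-=\tau_j .$$

With at most $r_jn$ edits, the mean score is at least $n\tau_j$, and Hoeffding's inequality gives the tail bound. Also $\tau_j\le c_+\le\log(L_{j-1}/L_j)$, because $m_j\le m_{j-1}$. Hence $\rho_j\ge0$. ∎

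*Proof of Lemma A.2.* Write $A=A^{v_j}$. The probability of $A$ given $X=x$ is the same for all $x\in A$, so $\mathbb P(X=x\mid A)=\mu(x)/\mu(A)$. For $x\in A$ with $\mu(x)>0$, define

$$q(x\mid A)=\prod_t\frac{P_t(x_t)}{P_t(A_t)},$$

where $P_t$ is computed along $x$. These are the probabilities of sampling token by token within the lists, so they sum to at most one. Consequently,

$$\mathbb E\,\frac{\mu(A)}{\prod_tP_t(A_t)}=\mathbb E\,\frac{q(X\mid A)}{\mathbb P(X\mid A)}\le1 .$$

By (5) and independence over $t$, we also have $\mathbb E[\prod_tP_t(A_t)\mid X]=e^{-nh_X(a_j)}$. Apply Markov's inequality to each of these two expectations, with factor $e^{n\gamma}$. ∎

*Proof of Lemma A.3.* Since $n\gamma\ge1$, we have $M_j\le e^{n(\rho_j+4\gamma)}$. Fix the lists of the tree. Call $x$ good if $\mu(A^{v_j(x)})\le e^{-n(\mathcal A_j+6J\gamma)}$ for all $j$. For good $x$ and $j\ge1$,

$$\mu\{x':v_j(x')=v_j(x)\}\le\frac{e^{-2n\gamma}}{M_1\cdots M_j}. \tag{7}$$

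Let $\omega$ be the mass of the good texts. Let $p(s)$ be the mass of all texts with tag vector $s$, and $p'(s)$ the mass of the good ones among them.

Two texts whose paths agree exactly to depth $j$ have the same tag vector with probability $M_1\cdots M_j/M$. In the expectation of $M\sum_sp'(s)^2$ over the tags, pairs with $j=0$ contribute at most $\omega^2$. By (7), each $j\ge1$ contributes at most $e^{-2n\gamma}$. Thus

$$\mathbb E\,M\sum_s\bigl(p'(s)-\omega/M\bigr)^2\le Je^{-2n\gamma}.$$

By Cauchy–Schwarz, the expected total variation distance from $p$ to the uniform law is at most $1-\omega+\frac12\sqrt J\,e^{-n\gamma}$. The expected distance from $\hat p$ to $p$ is at most $\frac12\sqrt{M/N}\le\frac12e^{-n\gamma}$. A maximal coupling fails with probability equal to the total variation distance. Averaging over the lists proves the lemma. ∎

### A.3 Proof of Theorem 4.3: Achievable profiles

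**Impossibility.** Let $g_n$ be given by Theorem 4.1. Suppose that at rate $r$ we have $b_n\to1$ and $\limsup a_n\le a<1$. Fix $s\in(0,r]$. Along any subsequence with $a_n\to a'$, the quantity $G_V(s,a_n,b_n)$ tends to $G_\infty(s,a')$, which is infinite if $a'=0$. Since $G_\infty$ is decreasing,

$$\liminf_ng_n(s)\ge G_\infty(s,a)\qquad\text{for }0<s\le r. \tag{8}$$

Fatou's lemma and $H(\mu)/n\to h$ give

$$\int_0^1\liminf_ng_n(s)\,ds\le h. \tag{9}$$

For an achievable profile, use (8) with $s=r$ and $a=f(r)$. Then (9) gives $\mathcal A(f)\le h$.

**Achievability.** By Assumption 4.1(b),

$$\mathbb E\bigl[(1+a/P_t(X_t))^\kappa\mid X_1,\dots,X_{t-1}\bigr]\le1+Ca^\kappa .$$

Hence $\mathbb E\exp\{\kappa n(h_X(0)-h_X(a))\}\le e^{nCa^\kappa}$. For every $\eta>0$, Markov's inequality gives

$$\mathbb P\bigl(h_X(a)<h_X(0)-Ca^\kappa/\kappa-\eta\bigr)\le e^{-\kappa n\eta}. \tag{10}$$

Run NEST with the rates $r_j$ of the profile and $L_j=\lfloor f_jV\rfloor$. Then $a_j\le f_j$, both $a_j$ and $\ell_j$ tend to $f_j$, and $B$ is bounded. Since $D_0=0$ and $D_J(0)=\log(V/L_J)$, telescoping gives

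$$\mathcal A_J=\sum_{j=1}^J\bigl(D_j(r_{j+1})-D_j(r_j)\bigr).$$

The limit of $D_j(r)$ is $d(1-r+rf_j\|f_j)$, whose derivative in $r$ is $-G_\infty(r,f_j)$. Therefore $\mathcal A_J\to\mathcal A(f)$.

Fix $\gamma>0$ with $\mathcal A(f)+8J\gamma<h-Cf_1^\kappa/\kappa$. We have $\mathcal A_j\le\mathcal A_J$ and $h_X(a_j)\ge h_X(f_1)$. Thus (10) and Assumption 4.1(a) give $\beta\to0$. Moreover, $\beta$ is unchanged by relabeling. At any rate $r\in(0,r_j)$, the number of edits is at most $r_jn$ with probability tending to one. Theorem 4.2 then gives $b\to1$ and $\limsup a\le f_j$. ∎

### A.4 Proof of Theorem 4.4: Optimal error and price of adaptation

**Part (a).** The constant profile $a$ on $(0,r)$ has area

$$\Phi(r,a)=(1-a)\,r\log\frac e{ra}+O(r^2),$$

uniformly in $a$. Fix $c>0$ and take $a=cr^{-1}e^{1-h/r}$. Both $a$ and $Ca^\kappa/\kappa$ are exponentially small in $1/r$, and

$$\Phi(r,a)=h-r\log c+O(r^2).$$

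If $c<1$ and $r$ is small, then $\Phi(r,a)>h$. By (8) and (9), no watermark has $b\to1$ and limiting false positive rate at most $a$ at rate $r$.

If $c>1$ and $r$ is small, then $\Phi(r,a)<h-Ca^\kappa/\kappa$. By continuity, $\Phi(r_1,a)$ satisfies the same inequality for some $r_1>r$, and Theorem 4.3 applies.

The mFDR corresponding to $a$ and $b=1$ is $ra/(1-r+ra)=(1+o(1))\,c\,e^{1-h/r}$. Letting $c\to1$ from both sides proves (a).

**Part (b).** Suppose that such a sequence exists. Its limiting false positive rate at $s\in[r/K,r)$ is at most the value $a(s)$ defined by

$$\frac{sa(s)}{1-s+sa(s)}=e^{-ch/s}.$$

These values tend to zero uniformly as $r\to0$. By (8), $\liminf g_n(s)\ge(1-o(1))ch/s$ on $[r/K,r)$. For $s<r/K$, apply (8) at rate $r/K$. Since $G_\infty$ decreases in its first argument, $\liminf g_n(s)\ge(1-o(1))chK/r$. Now (9) gives $(1-o(1))\,c\,(1+\log K)\le1$.

Conversely, let $c(1+\log K)<1$, and put $f(s)=\exp(-ch/\max\{s,r/K\})$ on $[0,r]$. This function is positive, continuous and nondecreasing. Since $G_\infty(s,a)\le\log(1/(sa))$,

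$$\int_0^rG_\infty(s,f(s))\,ds\le ch(1+\log K)+r\log(e/r).$$

For small $r$ this is less than $h-Cf(r)^\kappa/\kappa$. A sufficiently close step approximation of $f$ from below is therefore achievable by Theorem 4.3. For $s\le1/2$, its limiting mFDR is at most $sf(s)/(1-s)\le f(s)$. ∎

### A.5 Proof of Theorem 4.5: Classification boundary

At a fixed rate $r$, classification implies $a\to0$ and $b\to1$. For fixed $V$, the left side of (2) then tends to

$$\log V-d(1-r\,\|\,1/V)=H_2(r)+r\log(V-1).$$

This proves the impossibility in (a). If $V\to\infty$, then $\bar a\to0$, and the left side of (2) is $r(b-a)\log(1/\bar a)+O(1)$. This diverges, which proves (b).

For achievability, run NEST with $J=1$, $L_1=1$ and $r_1$ slightly larger than $r$. Then $a_1=0$ and $\mathcal A_1=H_2(r_1)+r_1\log(V-1)$. In case (a), choose $r_1$ and a fixed $\gamma$ with $\mathcal A_1+8\gamma<h$. Then $\beta\to0$.

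In case (c), take $r_1<\Delta$ and $\gamma=(\Delta-r_1)(\log V)/16$. By Azuma's inequality, at least a fraction $\Delta-o_P(1)$ of the tokens have probability at most $C'/V$. Thus $h_X(0)\ge(\Delta-o_P(1))\log(V/C')$, while

$$\mathcal A_1+8\gamma\le\log2+\tfrac12(\Delta+r_1)\log V .$$

The ratio $\gamma/B$ is bounded away from zero, so again $\beta\to0$. In both cases Theorem 4.2 gives $\mathbb P(S=I)\to1$. ∎

### A.6 Proof of Proposition 4.6: Near-linear cost

Use the rates, list sizes and slack of Section A.3, with length $k$ in place of $n$. Apply NEST to each block with an independent key and with the model conditioned on the earlier blocks. Sample any final incomplete block without a watermark, and select none of its tokens. Each block has the correct conditional law, so the watermark is unbiased.

Apply Theorem 4.2 and (10) to each block, conditionally on the earlier text. By the added assumption, the expected value of $\beta$, averaged over blocks, tends to zero. At rate $r<r_j$, the probability that a block has more than $r_jk$ edits also tends to zero. Blocks in which $\mathcal E_j$ fails therefore contain $o(n)$ tokens in expectation. Hence $b\to1$ and $\limsup a\le f_j$.

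The numbers $M$, $N$ and $N_j$ are $e^{O(k)}$. So is the expected number of list-membership queries needed to find the path of a candidate. The total expected cost is $ne^{O(k)}=n^{1+o(1)}$. ∎

### A.7 Proof of Theorem 4.7: Insertions and deletions

Use the key and generator of NEST with $J=1$ and $L_1=\lfloor aV\rfloor$, but set

$$\rho_1=r\log(1/\ell_1)+3r\log(e/r).$$

For a small fixed $\gamma$, Lemmas A.2 and A.3 and (10) give $\mathbb P(T'\ne T)\to0$.

Call an alignment *$v$-admissible* if $Z_{t'}\in A_t^v$ for each of its pairs. Let $s=\lceil(1-r)n\rceil$. Among the first $N_1$ children of the root, the verifier finds one with tag $T_1$ that has an admissible alignment of length $s$. It outputs a longest admissible alignment for that child, or the empty alignment if there is no such child.

Every common subsequence of $X$ and $Z$ gives a $v_1$-admissible alignment, and there is one of length $s$. Hence $v_1$ qualifies with probability tending to one.

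Let $n'\le(1+r)n$ be the length of $Z$. Since $n+n'\le3n$ and $n+n'-2s\le3rn$, the number of alignments of length $s$ is

$$\binom ns\binom{n'}s\le\binom{n+n'}{2s}\le(e/r)^{3rn}.$$

For a child with a fixed index, each of them is admissible with probability $\ell_1^s$. The probability that a child other than $v_1$ has an admissible alignment of length $s$ and the tag of $v_1$ is therefore at most

$$N_1(e/r)^{3rn}\ell_1^{(1-r)n}/M_1\le e^{-2n\gamma}.$$

With probability tending to one the verifier thus uses $v_1$, and its output is at least as long as every common subsequence.

Finally, let $s'=\lceil4\sqrt a\,n\rceil$. An alignment uses each position $t$ at most once. By (5) and independence over $t$, the probability that some $v_1$-admissible alignment contains $s'$ unequal pairs is at most

$$\binom n{s'}\binom{2n}{s'}a^{s'}\le\Bigl(\frac{2e^2n^2a}{s'^2}\Bigr)^{s'}\le\Bigl(\frac{e^2}8\Bigr)^{s'},$$

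which tends to zero. ∎

### A.8 Proof of Proposition 4.8: Key-aware editors

The editor redraws $X_E$ from its conditional law given $(\xi,X_{E^c})$, computed under the random relabeling. This preserves the joint law of the key and the text.

For $t\in E$, the token $Z_t$ is a guess of the uniform token $X_t$ based on $(\xi,X_{E^c})$. Fano's inequality gives

$$\mathbb P(Z_t=X_t)\le\frac{\mathsf I(X_t;\xi,X_{E^c})+\log2}{\log V}.$$

The coordinates of $X$ are independent, so by (3),

$$\sum_{t\in E}\mathsf I(X_t;\xi,X_{E^c})\le \mathsf I(X_E;\xi\mid X_{E^c})\le \mathsf I(X;\xi)\le H(\mu).$$

Summing Fano's bound over $t\in E$ completes the proof. ∎
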